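# Convex Univariate Polynomials of Degree $d$ Need $\Theta(\sqrt d)$ Three-Dimensional Second-Order Cones in the Worst Case: Application to Taylor Approximations of the Exponential Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to approximate the exponential cone uses second-order conic (SOC) representations of the even-order Taylor polynomials $T_{2s}$ of the exponential function. Ben-Tal and Nemirovski proposed writing $T_{2s}$ as a positive combination of shifted even powers, and Ye and Xie reported that this fails for $s\ge34$. We prove that it holds for every $s$, and that no combination of shifted powers of degree at most $2s$ has fewer nonlinear terms. We then show that far fewer cones suffice. Every convex univariate polynomial of degree $d$ has an exact representation with $O(\sqrt d)$ three-dimensional cones and $O(d^5)$ variables and linear constraints, with real coefficients. Almost every such polynomial needs $\Omega(\sqrt d)$ cones, however many linear constraints are allowed. For $T_{2s}$ itself, our bounds are $\Omega(\log s)$ and $O(\sqrt s)$. On a fixed domain, the Taylor scheme then approximates the exponential cone to accuracy $\epsilon$ with size $O(\log^{1/3}(1/\epsilon))$.

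## 1 Introduction

Solvers for SOC programs and their mixed-integer versions are mature, so it is useful to know which convex constraints they can accept and at what cost. Ye and Xie [12] use these solvers for mixed-integer exponential conic programs. One of their schemes replaces the exponential function by a power of an even-order Taylor polynomial. The scheme stops at order 66 because they had no SOC representation for higher orders. This paper removes that limit and determines the worst-case number of cones that a convex univariate polynomial needs.

### 1.1 Setting

A symmetric $2\times2$ matrix $X$ is positive semidefinite if and only if $(2X_{12},X_{11}-X_{22},X_{11}+X_{22})$ lies in the three-dimensional Lorentz cone. We therefore write an SOC *representation with $m$ cones* as
$$\{\boldsymbol x:\ \exists\boldsymbol u,\ (\boldsymbol x,\boldsymbol u)\in P,\ Z(\boldsymbol x,\boldsymbol u)\succeq0\},\tag{1}$$
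where $P$ is a polyhedron and $Z$ is an affine, block-diagonal matrix function with $m$ symmetric $2\times2$ blocks. The coefficients are arbitrary real numbers. The *size* is the total number of variables, linear constraints and cones. A representation *of $f$ on an interval $J$* is one of the set $\{(x,v):x\in J,\ v\ge f(x)\}$.

As in [12], for $M>1$ let
$$K_{\exp}(\alpha)=\{\boldsymbol x\in[1/M,M]^2\times\mathbb R:\ x_3/x_2\le\log(x_1/x_2)+\alpha\}.$$
The Taylor scheme approximates $K_{\exp}(0)$ through $e^x\approx T_{2s}(x/2^N)^{2^N}$, where $T_n(y)=\sum_{i=0}^ny^i/i!$. Following Ben-Tal and Nemirovski [4], it represents $T_{2s}$ by means of the identity
$$T_{2s}(y)=\sum_{j=0}^s\frac{\alpha_j}{(2j)!}(y+\beta_j)^{2j},\tag{2}$$
which requires nonnegative coefficients.

### 1.2 Relevant Literature

Ye and Xie [12, Section 3.2] computed the coefficients in (2) numerically and reported negative values for $s\ge34$. They asked whether $T_{2s}$ is SOC representable for all $s$, and anticipated an approximation of size $O(\sqrt{\log(1/\epsilon)})$ if it is.

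Representability alone follows from Scheiderer's theorem that every closed convex semialgebraic set in the plane is SOC representable [11]. This is the closest earlier result. It does not decide the signs in (2), and we know of no earlier bound on the number of cones that depends only on the degree. Fawzi, Saunderson and Parrilo [6] obtained size $O(\sqrt{\log(1/\epsilon)})$ for the logarithm by quadrature. They also report an unpublished approach of Glineur based on the arithmetic-geometric mean. We do not claim that the Taylor scheme is the best way to approximate the exponential cone.

We borrow several ideas.

- The splitting of exponents in Section 3 is that of Paterson and Stockmeyer [10], who evaluate polynomials with $O(\sqrt d)$ nonscalar multiplications. Their scheme does not preserve convexity.
- The rescaling in Section 4 is in the spirit of Briët, Dadush and Pokutta [5], and unions are modeled as by Balas [2].
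- Parameter counting gives lower bounds in [7, 10], and degree bounds for conic lifts appear in [9].
- García-Marco and Koiran [8] proved linear lower bounds for sums of real shifted powers by Birkhoff interpolation.

### 1.3 Summary of Contributions

(i) We prove that all $\alpha_j$ in (2) are positive for every $s$, so the numerical disproof in [12] is incorrect. We also show that (2) has the fewest nonlinear terms among combinations of shifted powers of degree at most $2s$.

(ii) We represent every polynomial of degree $d$ that is convex on a closed interval, bounded or not, with $O(\sqrt d)$ cones and size $O(d^5)$. The second derivative may vanish, and the constants are absolute. The main step lets many subintervals use the same cones.

(iii) We prove that almost every convex polynomial of degree $d$ needs at least $\frac23\sqrt{d+1}-1$ cones, and that every one needs $\Omega(\log d)$.

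(iv) We reduce the total size of the Taylor scheme to $O(\log\log M+\log^{1/3}(1/\epsilon))$.

**Table 1.** Summary of results

| | Earlier work | This paper |
|---|---|---|
| Positivity in (2) | reported to fail for $s\ge34$ [12] | holds for all $s$ |
| Cones for degree $d$ | finite for each convex polynomial [11] | $\Theta(\sqrt d)$ in the worst case |
| Cones for $T_{2s}$ | finite [11] | $\Omega(\log s)$ and $O(\sqrt s)$ |
| Size of the Taylor scheme, fixed $M$ | $O(\log(1/\epsilon))$ [12] | $O(\log^{1/3}(1/\epsilon))$ |

**Notation.** We write $t_+=\max\{t,0\}$, and $\mathrm{Id}$ is the identity matrix. A point $p\in P$ is *feasible* in (1) if $Z(p)\succeq0$. Throughout, $\theta=1/100$ and $d\ge2$.

**Organization.** Section 2 studies (2). Section 3 treats intervals on which one term of the polynomial dominates. Section 4 treats arbitrary intervals. Section 5 proves the lower bounds, and Section 6 concludes.

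## 2 Representations Using Shifted Powers

The key is to read (2) as a quadrature rule. Since $\int_0^\infty t^ie^{-t}dt=i!$, we have
$$T_n(y)=\int_0^\infty\frac{(y+t)^n}{n!}\,e^{-t}\,dt.\tag{3}$$

**Theorem 1.** *For every $s\ge1$, identity (2) has a solution with all $\alpha_j>0$. The numbers $\alpha_0,\dots,\alpha_s$ and $\beta_1,\dots,\beta_s$ are the same in every solution.*

*Proof.* We iterate the classical Peano kernel construction. Let $g_0(t)=e^{-t}$ on $[0,\infty)$. Suppose that $g_i$ is continuous, nonnegative and equal to $e^{-t}$ for large $t$. Define
$$a_i=\int_0^\infty g_i(u)\,du>0,\qquad b_i=\frac1{a_i}\int_0^\infty u\,g_i(u)\,du,$$
$$g_{i+1}(t)=\int_0^\infty(u-t)_+\,g_i(u)\,du-a_i(b_i-t)_+.$$
Jensen's inequality gives $g_{i+1}\ge0$. Moreover, $g_{i+1}$ is continuous and equals $e^{-t}$ for large $t$, so the construction continues indefinitely.

Every polynomial $\varphi$ satisfies $\varphi(u)=\varphi(0)+\varphi'(0)u+\int_0^\infty\varphi''(t)(u-t)_+dt$ for $u\ge0$. Hence
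$$\int_0^\infty\varphi\, g_i\,dt=a_i\varphi(b_i)+\int_0^\infty\varphi''g_{i+1}\,dt.$$
Iterating gives $\int_0^\infty\varphi(t)e^{-t}dt=\sum_ia_i\varphi^{(2i)}(b_i)$. For $\varphi(t)=(y+t)^{2s}/(2s)!$, this is (2) with $\alpha_j=a_{s-j}$ and $\beta_j=b_{s-j}$, by (3).

For uniqueness, take $j=s,s-1,\dots,0$ in turn. The coefficient of $y^{2j}$ determines $\alpha_j$. As $\alpha_j\ne0$, the coefficient of $y^{2j-1}$ then determines $\beta_j$ when $j\ge1$. $\square$

The first values are $a_0=b_0=1$, $a_1=1/2$, $b_1=5/3$ and $a_2=19/72$, in agreement with [12]. By uniqueness, the negative entries in [12, Table 2] are not the true coefficients. They are presumably due to rounding.

**Proposition 1.** *Suppose that $T_{2s}(y)-\sum_{i=1}^r\gamma_i(y+\beta_i)^{e_i}$ is affine, where $\gamma_i,\beta_i$ are real and $e_i\in\{2,\dots,2s\}$. Then $r\ge s$.*

*Proof.* Let $\nu_k$ be the signed measure with an atom of mass $\gamma_ie_i!$ at $\beta_i$ for each $i$ with $2s-e_i=k$. Let $r_k$ be the number of these indices. Differentiate the hypothesis twice and use (3). The polynomials $t\mapsto(y+t)^{2s-2}$ span those of degree at most $2s-2$, so
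$$\int_0^\infty\varphi(t)e^{-t}dt=\sum_{k=0}^{2s-2}\int\varphi^{(k)}d\nu_k\qquad\text{whenever }\deg\varphi\le2s-2.$$
Define
$$\sigma_0=e^{-t}\mathbf 1_{t\ge0}\,dt-\nu_0,\qquad G_k(t)=\sigma_k((t,\infty)),\qquad\sigma_{k+1}=G_k\,dt-\nu_{k+1}.$$
We claim that $\int\varphi^{(k)}d\sigma_k=\sum_{l>k}\int\varphi^{(l)}d\nu_l$ for $k\le2s-2$. This holds for $k=0$. If it holds for $k$, then $\varphi=t^k$ shows that $\sigma_k$ has total mass zero. Thus $G_k$ vanishes near $-\infty$ and equals $e^{-t}$ near $+\infty$, and integration by parts gives the claim for $k+1$.

Let $A(\sigma)$ be the largest number of disjoint intervals, ordered from left to right, whose $\sigma$-masses are nonzero and alternate in sign. Adding an atom affects at most one such interval, so it increases $A$ by at most 2. If $G_k$ alternates in sign at $n\ge1$ points, these points cut the line into $n+1$ intervals whose $\sigma_k$-masses alternate. Therefore
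$$A(\sigma_0)\le1+2r_0,\qquad A(\sigma_{k+1})\le A(\sigma_k)-1+2r_{k+1},\qquad A(\sigma_{2s-2})\ge2.$$
Summing gives $2\le1+2r-(2s-2)$, so $r\ge s$. $\square$

Modeling such powers one at a time therefore takes at least $s$ cones.

## 3 Representations on Intervals with a Dominant Term

### 3.1 A Dominant Quadratic Term

Coefficients of both signs require two-sided control of the powers of $t$. Let $\mathcal M_n$ be the set of $(\mu_0,\dots,\mu_n)$ such that, with $\delta_i=\mu_i-\mu_{i+1}$,
$$1=\mu_0\ge\mu_1\ge\dots\ge\mu_n\ge0,\qquad\mu_i^2\le\mu_{i-1}\mu_{i+1},\qquad\delta_i^2\le\delta_{i-1}\delta_{i+1}$$
for all indices where these are defined. This set uses fewer than $2n$ cones and contains $(1,t,\dots,t^n)$ for $t\in[0,1]$.

**Lemma 1.** *Let $n\ge2$, $\mu\in\mathcal M_n$, $t=\mu_1$ and $V=\mu_2-t^2$. Then $V\ge0$ and $t^i\le\mu_i\le t^i+\binom i2V$ for all $i$.*

*Proof.* Let $(g_i)$ be nonnegative with $g_i^2\le g_{i-1}g_{i+1}$. Then $g_{i+1}-tg_i\ge t(g_i-tg_{i-1})$, and induction gives
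$$g_i\ge t^ig_0+it^{i-1}(g_1-tg_0)\qquad(i\ge1).$$
For $g=\mu$, this gives $\mu_i\ge t^i$. For $g=\delta$, we have $g_1-tg_0=-V$, so $\delta_i\ge t^i(1-t)-iV$. Substituting into $\mu_i=1-\sum_{l<i}\delta_l$ gives the upper bound. $\square$

**Proposition 2.** *If $c_2\ge3\sum_{j=3}^dj^2|c_j|$, then $f(t)=\sum_{j=0}^dc_jt^j$ has a representation of size $O(\sqrt d)$ on $[0,1]$.*

*Proof.* Let $n=\lceil\sqrt d\,\rceil$ and impose
$$\mu_1=t,\qquad(\mu_0,\mu_1,\dots,\mu_{2n})\in\mathcal M_{2n},\qquad(\mu_0,\mu_n,\mu_{2n},\dots,\mu_{2n^2})\in\mathcal M_{2n}.\tag{4}$$
With $V=\mu_2-t^2$, every variable in (4) satisfies
$$t^e\le\mu_e\le t^e+e^2V.\tag{5}$$
For $e\le2n$, this follows from Lemma 1. For $e=ni$, the lemma gives $\mu_{ni}\ge\mu_n^i\ge t^{ni}$ and
$$\mu_{ni}\le\mu_n^i+\tbinom i2(\mu_{2n}-\mu_n^2)\le t^{ni}+\tfrac12in^2V+2\tbinom i2n^2V\le t^{ni}+(ni)^2V.$$

Write each $j\le d$ as $a_j+b_j$ with $a_j\in\{0,1,\dots,n\}$ and $b_j\in\{0,n,\dots,n^2\}$. Add the constraint
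$$v\ge c_0+c_1t+c_2\mu_2+\sum_{j=3}^d\frac{|c_j|}2\Big[\big(\mu_{a_j}+\operatorname{sgn}(c_j)\mu_{b_j}\big)^2-\mu_{2a_j}-\mu_{2b_j}\Big].\tag{6}$$
The squares in (6) add up to a positive semidefinite form in at most $2n$ variables. This form is a sum of at most $2n$ squares, so (6) needs at most $2n$ cones.

For $\mu_e=t^e$, the right side of (6) equals $f(t)$. For any $\mu$ satisfying (4), write $a=a_j$ and $b=b_j$. By (5), the $j$th summand is
$$c_j\mu_a\mu_b-\frac{|c_j|}2\big[(\mu_{2a}-\mu_a^2)+(\mu_{2b}-\mu_b^2)\big]\ge c_jt^j-3|c_j|(a^2+b^2)V.$$
Thus (6) implies $v\ge f(t)+\big(c_2-3\sum_{j\ge3}j^2|c_j|\big)V\ge f(t)$. $\square$

### 3.2 A Dominant Monomial

For integers $0<p\le q$, the constraint $z^q\le x^py^{q-p}$ on nonnegative variables has a representation of size $O(\log 2q)$ (see [1]). Indeed, take $2^l\in[q,2q)$ and write it as $z\le(x^py^{q-p}z^{2^l-q})^{1/2^l}$. In the binary tree of geometric means, at most two nodes per level involve more than one of the three variables.

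We also use perspectives. Let $\varphi\ge0$ have a representation on an interval $I$, and multiply its constant terms by a variable $a\ge0$. For $a>0$, the resulting constraints on $(a,b,v)$ say that $b/a\in I$ and $v\ge a\varphi(b/a)$. For $a=0$, they hold at the origin and force $(b,v)$ to be a recession direction of the epigraph, so $v\ge0$. We always allow a nonnegative slack in $v$.

**Proposition 3.** *Let $I\subseteq[0,\infty)$ be a closed interval with endpoints $\rho<\rho'\le\infty$. Let $f(t)=\sum_{j=0}^dc_jt^j$. Suppose that for some $k\ge2$ we have $c_k>0$ and*
$$|c_j|t^j\le\theta^{|j-k|}|c_k|t^k\qquad\text{for all }j\ge2,\ t\in I.\tag{7}$$
*Then $f$ has a representation of size $O(\sqrt d)$ on $I$.*

*Proof.* Up to an affine function, $f=f_++f_-$, where
$$f_+=\tfrac12c_kt^k+\sum_{j>k}c_jt^j,\qquad f_-=\tfrac12c_kt^k+\sum_{2\le j<k}c_jt^j.$$

*The function $f_+$.* If $\rho'=\infty$, then $f_+$ is a monomial by (7). Otherwise, rescale so that $\rho'=c_k=1$. Then $f_+=t^{k-2}\varphi(t)$, where $\varphi(t)=\frac12t^2+\sum_{i\ge1}c_{k+i}t^{i+2}$ and $|c_{k+i}|\le\theta^i$. Proposition 2 applies to $\varphi$, which is nonnegative and nondecreasing on $[0,1]$. This settles $k=2$. For $k>2$, we use
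$$a\ge t^{k-2},\qquad b\ge a^{(k-1)/(k-2)},\qquad v\ge a\varphi(b/a).\tag{8}$$
If $a>0$, these constraints give $b/a\ge t$ and hence $v\ge t^{k-2}\varphi(t)$. If $a=0$, then $t=0$ and $v\ge0$. Equality is attained at $a=t^{k-2}$, $b=t^{k-1}$.

*The function $f_-$.* If $\rho=0$ or $k=2$, then $f_-$ is a monomial. Otherwise, rescale so that $\rho=c_k=1$. Then $f_-=t^{k-2}q(t)+t^k\psi(1/t)$, where
$$q(t)=\tfrac12t^2-\tfrac1{20}(2t-1)^2,\qquad\psi(\tau)=\tfrac1{20}(2-\tau)^2+\sum_{i=1}^{k-2}c_{k-i}\tau^i,\qquad|c_{k-i}|\le\theta^i.$$
The convex quadratic $q$ is positive and increasing on $[1,\infty)$, so (8) with $\varphi=q$ represents the first term. The function $\psi$ is positive and decreasing on $[0,1]$, and Proposition 2 applies to it. For the second term, we use
$$a\ge t^k,\qquad0\le b\le a^{(k-1)/k},\qquad v\ge a\psi(b/a).$$
These constraints give $b/a\le1/t$ and hence $v\ge t^k\psi(1/t)$. Equality is attained at $a=t^k$, $b=t^{k-1}$. $\square$

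In Propositions 2 and 3, the auxiliary values used at points of the graph are bounded on compact intervals.

### 3.3 Approximating the Exponential Cone

The Taylor scheme evaluates $T_{2s}$ only near zero, where Proposition 2 already applies.

**Corollary 1.** *For $M\ge3$ and $0<\epsilon\le1/2$, the Taylor scheme gives a set $S$ with $K_{\exp}(-\epsilon)\subseteq S\subseteq K_{\exp}(\epsilon)$ and a representation of size $O(\log\log M+\log^{1/3}(1/\epsilon))$.*

*Proof.* The coefficient of $t^j$ in $T_{2s}(-\theta+2\theta t)$ is $(2\theta)^jT_{2s-j}(-\theta)/j!$, and $0.99\le T_i(-\theta)\le1$ for all $i$. Thus Proposition 2 represents $T_{2s}$ on $[-\theta,\theta]$ with size $O(\sqrt s)$. On this interval, Taylor's theorem gives $|\log T_{2s}(y)-y|\le|y|^{2s+1}$.

Let $L=2\log M+1$, $n=\lceil\log^{1/3}(1/\epsilon)\rceil$, $s=n^2$ and $N=n+7+\lceil2\log_2L\rceil$. If $|y|\le2^{-N}L$, then $|y|\le\theta$ and
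$$2^N|\log T_{2s}(y)-y|\le L(2^{-N}L)^{2s}\le4^{-ns}\le\epsilon.$$
Let $S$ consist of the $\boldsymbol x\in[1/M,M]^2\times\mathbb R$ for which some such $y$ satisfies
$$x_3/x_2\le2^Ny,\qquad T_{2s}(y)^{2^N}\le x_1/x_2.$$
The error bound gives $S\subseteq K_{\exp}(\epsilon)$. Choosing $2^Ny=\log(x_1/x_2)-\epsilon$ gives the other inclusion. Using $N$ squarings and homogenizing with $x_2$, we represent $S$ with size $O(N+\sqrt s)$. $\square$

## 4 Representations on Arbitrary Intervals

We will cut the domain into polynomially many intervals of the kinds in Section 3. Separate cones for each interval would be too many, so we first show how intervals can share them.

### 4.1 Sharing Cones Between Intervals

Let $F$ be a convex, continuously differentiable, piecewise polynomial function on a compact interval $J_0$.

**Definition 1.** An *$m$-model of $F$ on $U\subseteq J_0$* is a representation (1) with $m$ cones and bounded $P$ whose represented set contains the graph of $F$ over $U$ and lies in the epigraph of $F$ over $J_0$.

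After we add bounds on the variables, Propositions 2 and 3 give models on compact intervals. Models can be padded with identity blocks. They can also be combined in two standard ways, in both of which the numbers of cones add.

- Models of $F_1$ and $F_2$ on $U$ give a model of $F_1+F_2$ on $U$.
- Models of $F$ on $U_1$ and on $U_2$ give a model on $U_1\cup U_2$, namely their convex hull [2].

**Lemma 2.** *Let $(P,Z)$ be an $m$-model on a nonempty set, and let $w$ be affine and positive on $P$. We can add $O(m)$ linear constraints and change $Z$, keeping the same feasible points, so that*
$$Z(p)\preceq4m\,w(p)\,\mathrm{Id}\ \text{ for all }p\in P,\qquad Z(p^*)=w(p^*)\,\mathrm{Id}\ \text{ for some }p^*\in P.$$

*Proof.* Take $p^0$ in the relative interior of the feasible set. Suppose that a block $Z_l(p^0)$ has a kernel vector $\zeta\ne0$. The affine function $\zeta^\top Z_l\zeta$ is nonnegative on the feasible set and zero at $p^0$, so $Z_l\zeta=0$ on that set. Add the linear constraints $Z_l\zeta=0$ and $\operatorname{tr}Z_l\ge0$, which imply $Z_l\succeq0$, and replace the block by $w\,\mathrm{Id}$. After these replacements, $Z(p^0)\succ0$.

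The matrices $Z(p)/w(p)$ with $p$ feasible form a compact convex set. Let $p^*$ maximize their determinant. After a block-diagonal congruence, $Z(p^*)/w(p^*)=\mathrm{Id}$. First-order optimality gives $\operatorname{tr}Z(p)\le2m\,w(p)$ for feasible $p$. We may therefore require each block entry to have absolute value at most $2m\,w(p)$. These linear constraints imply the first assertion. $\square$

For intervals $I,G\subseteq J_0$, call $G$ an *$m$-buffer* for $I$ if $\inf_GF''>0$ and
$$|G|^2\inf_GF''\ \ge\ 64m^2\,|I|^2\sup_IF''.\tag{9}$$
Here both intervals have positive length, and the infimum and supremum are taken over their interiors.

**Proposition 4.** *Let $I_1,\dots,I_n$ be compact intervals ordered from left to right, and suppose that $F$ has an $m$-model of size at most $q$ on each. Suppose that for every $j<n$, an $m$-buffer for $I_j$ lies between $I_j$ and $I_{j+1}$. Then $F$ has an $m$-model of size $O(nq)$ on $I_1\cup\dots\cup I_n$. The same holds with left and right exchanged.*

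*Proof.* We add the intervals from right to left. It suffices to merge an $m$-model $(P_1,Z_1)$ on $I=[a',a]$ with an $m$-model $(P_2,Z_2)$ on a set $U\subseteq[b,\infty)$, where $[a,b]$ contains a buffer $G$ for $I$, at an extra size of $O(m)$.

*Step 1: Gradient inequalities.* For $y\in J_0$, let
$$\ell_y(x,v)=v-F(y)-F'(y)(x-y),\qquad B(x,y)=\ell_y(x,F(x))\ge0.$$
A point with $x\in J_0$ lies in the epigraph if and only if every $\ell_y$ is nonnegative at it. For $c\in J_0$, we have $\ell_y=\ell_c+B(c,y)-(F'(y)-F'(c))(x-c)$. Therefore
$$\ell_y\ge\ell_c+B(c,y)\ \text{ if }(x-c)(y-c)\le0,\qquad\ell_y\le\ell_c+B(c,y)\ \text{ if }(x-c)(y-c)\ge0.\tag{10}$$

Let $\sigma=|I|^2\sup_IF''$ and $\kappa=\frac12|G|^2\inf_GF''$, so that $32m^2\sigma\le\kappa$. The number $B(x,y)$ is the integral of $|x-t|F''(t)$ over the interval between $x$ and $y$. Hence $B(x,y)\le\sigma/2$ for $x,y\in I$, and $B(x,y)\ge\kappa$ when $G$ lies between $x$ and $y$.

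Add to $P_1$ the constraints $x\in I$, $\ell_{a'}\ge0$ and $0\le\ell_a\le\sigma/2$. Add to $P_2$ the constraints $x\in J_0$, $x\ge b$ and $\ell_b\ge0$. Both remain models. By (10), $\ell_a\ge\kappa$ on $P_2$, and
$$\text{for }y\in I:\qquad\ell_y\le\sigma\ \text{ on }P_1,\qquad\ell_y\ge\ell_a\ \text{ on }P_2;\tag{11}$$
$$\text{for }y\ge b:\qquad\ell_y\ge B(a,y)\ \text{ on }P_1,\qquad\ell_y\le\ell_a+B(a,y)\le\frac{2\ell_aB(a,y)}\kappa\ \text{ on }P_2.\tag{12}$$
The last inequality holds because both $\ell_a$ and $B(a,y)$ are at least $\kappa$.

*Step 2: The merged model.* Apply Lemma 2 to the first model with $w=1$ and to the second with $w=\ell_a$, obtaining $p_1^*$ and $p_2^*$. Let $\gamma=\kappa/(8m)$, and let $\pi$ denote projection onto $(x,v)$. The new model is
$$(x,v)=\lambda_1\pi(p_1)+\lambda_2\pi(p_2),\qquad p_i\in P_i,\quad\lambda_i\ge0,\quad\lambda_1+\lambda_2=1,$$
$$\gamma\lambda_1Z_1(p_1)+\lambda_2Z_2(p_2)\succeq0.\tag{13}$$
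In the variables $\lambda_i$ and $\lambda_ip_i$, this has the form (1) with a bounded polyhedron and only $m$ cones. Taking $\lambda_1=1$ or $\lambda_2=1$ shows that it contains the graph over $I\cup U$.

*Step 3: Validity.* We must show that $\lambda_1\ell_y(p_1)+\lambda_2\ell_y(p_2)\ge0$ for all $y\in J_0$. Since feasible points of either model project into the epigraph, for every $\tau\ge0$ we have
$$\lambda_iZ_i(p_i)+\tau Z_i(p_i^*)\succeq0\quad\Longrightarrow\quad\lambda_i\ell_y(p_i)\ge-\tau\ell_y(p_i^*).\tag{14}$$

- **Case 1: $y\in I$.** By (13) and Lemma 2, we may apply (14) with $i=1$ and $\tau=4m\lambda_2\ell_a(p_2)/\gamma$. By (11), the sum is at least $\lambda_2\ell_a(p_2)(1-4m\sigma/\gamma)\ge0$.
- **Case 2: $y\ge b$.** Likewise, we may apply (14) with $i=2$ and $\tau=4m\gamma\lambda_1/\ell_a(p_2^*)$. By (12), the sum is at least $\lambda_1B(a,y)(1-8m\gamma/\kappa)=0$.
- **Case 3: $y\le a'$ or $a\le y\le b$.** Both terms are nonnegative by (10) and the constraints added in Step 1.

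The last assertion follows by reflection. $\square$

### 4.2 The General Representation

**Theorem 2.** *Let $f$ be a polynomial of degree at most $d$ that is convex on a closed, possibly unbounded, interval $J$. Then $f$ has a representation on $J$ with $O(\sqrt d)$ cones and size $O(d^5)$. The constants are absolute.*

*Proof.* We may assume that $f$ is not affine and $J$ is not a point. Fix $m=O(\sqrt d)$ that bounds the numbers of cones in Propositions 2 and 3.

*Step 1: Monomial intervals.* Let $A$ consist of the finite endpoints of $J$, one further point of $J$, and those real parts of complex zeros of $f''$ that lie in $J$. Every zero of $f''$ is at distance at least $\operatorname{dist}(x,A)$ from $x\in J$.

Cut $J$ at the points of $A$ and at the midpoints between consecutive ones. This gives $O(d)$ cells. On each cell, $x=a\pm t$ for some $a\in A$, where $t=\operatorname{dist}(x,A)$. Expand $f=\sum_jc_jt^j$ there.

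Cut the range of $t$ into at most $d$ intervals $[r,R]$, with $R\le\infty$, on each of which a fixed index $k$ maximizes $|c_j|t^j$ over $j\ge2$. Then (7) holds on $[r/\theta,\theta R]$. On that interval, $f''$ lies between $\frac12$ and $\frac32$ times $k(k-1)c_kt^{k-2}$, because
$$\sum_{j\ge2,\ j\ne k}\frac{j(j-1)}{k(k-1)}\theta^{|j-k|}\le\sum_{i\ge1}\Big(1+\tbinom{i+2}2\Big)\theta^i<\tfrac12.$$

If $I=[r/\theta,\ \theta R/(28m)]$ has positive length, call it a *monomial interval*. Convexity then gives $c_k>0$, so Proposition 3 applies on $I$. If $R<\infty$, then $G=[\theta R/2,\theta R]$ is an $m$-buffer for $I$ with $F=f$. Indeed, $|G|\ge14m|I|$ and $\inf_Gf''\ge\frac13\sup_If''$.

At most two monomial intervals are unbounded. Let $J_0$ be the compact interval left after cutting them off. Apply Proposition 4 to the bounded monomial intervals in cells with $x=a+t$, and its mirror image to those in cells with $x=a-t$. We obtain a $2m$-model of $f$ on their union.

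*Step 2: Short intervals.* The rest of $J_0$ consists of $O(d^2)$ intervals, on each of which $t$ is positive and varies by a factor of at most $28m/\theta^2$. Let $\eta=1/(1000m^2)$. Cut these intervals into $O(d^4\log d)$ *short intervals* $I$ with $|I|\le(\eta/d)\min_It$.

For $x_0\in I$, every zero of $f''$ is at distance at least $d|I|/\eta$ from $x_0$. Factoring $f''$ gives $f''(x_0)>0$ and
$$f''(x_0+|I|\tau)=f''(x_0)\Big(1+\sum_{i\ge1}\pi_i\tau^i\Big),\qquad|\pi_i|\le\eta^i.\tag{15}$$
In particular, $\max_If''\le(1+2\eta)\min_If''$. Put $c_I=(1-10\eta)\min_If''$. On $I$, we then have
$$10\eta f''\le f''-c_I\le12\eta\min_If''\le\frac{c_I}{64m^2}.\tag{16}$$

*Step 3: Splitting the curvature.* Write $f=F_1+F_2$ on $J_0$, where $F_1$ and $F_2$ are continuously differentiable and
$$(F_1'',F_2'')=\begin{cases}(f''-c_I,\ c_I)&\text{on the left half of a short interval }I,\\ (c_I,\ f''-c_I)&\text{on its right half},\\ (f''/2,\ f''/2)&\text{elsewhere.}\end{cases}$$
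Both functions are convex. By symmetry, it suffices to model $F_1$ on the short intervals.

On a left half $[x_0,x_0+h]$, write $F_1(x_0+h\tau)=\sum_j\hat c_j\tau^j$. By (15) and (16),
$$3\sum_{j\ge3}j^2|\hat c_j|\le\tfrac92h^2f''(x_0)\frac\eta{1-\eta}\le5\eta h^2f''(x_0)\le\hat c_2.$$
So Proposition 2 gives an $m$-model there. By (16), the adjacent right half is an $m$-buffer with $F=F_1$. Proposition 4 thus gives one $m$-model of $F_1$ on the union of all left halves.

On each right half, $F_1$ is quadratic and has a $1$-model. Cut every right half into 16 equal parts. The last eight parts together form a $1$-buffer for each of the first eight, and conversely. For each $i$, Proposition 4 gives a $1$-model on the union of all $i$th parts.

Hence $F_1$, and likewise $F_2$, has an $(m+16)$-model on the union of the short intervals. Adding the two models and combining with Step 1 gives a $(4m+32)$-model of $f$ on $J_0$. A nonnegative slack in $v$ turns it into a representation.

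*Step 4: Unbounded ends.* Representations on two intervals that meet at a point $a$ can be joined without extra cones, since convexity gives
$$f(x)=\min\{f(x_1)+f(x_2)-f(a):\ x_1\le a\le x_2,\ x_1+x_2-a=x\},$$
where $x_1$ and $x_2$ range over the two intervals. After attaching the unbounded monomial intervals, we have at most $6m+32$ cones. There are $O(d^4\log d)$ intervals in all, each contributing size $O(\sqrt d)$, so the size is $O(d^5)$. $\square$

## 5 Lower Bounds for SOC Representations

The bounds in this section allow any number of variables and linear constraints.

**Theorem 3.** *For each $d$, there is a set $\mathcal E_d\subseteq\mathbb R^{d+1}$ of measure zero with the following property. Suppose that a polynomial $f$ of degree $d$ has a representation with $m$ cones on an interval of positive length. Then $m=\Omega(\log d)$. If the coefficient vector of $f$ is not in $\mathcal E_d$, then*
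$$m\ge\tfrac23\sqrt{d+1}-1.$$

*Proof.* We first remove the linear inequalities. For each $y$ in the interval, choose a feasible point $p_y$ above $(y,f(y))$. Some face $\Phi$ of $P$ contains infinitely many $p_y$ in its relative interior. Define
$$W=\{(x,v,Z(p)):\ p=(x,v,\boldsymbol u)\in\operatorname{aff}\Phi\}\subseteq\mathbb R^{3m+2},$$
$$C_W=\{(x,v):\ (x,v,X)\in W\text{ for some }X\succeq0\}.$$
For each of these $y$, we have $(y,f(y))\in C_W$. No point $(y,v)$ with $v<f(y)$ lies in $C_W$, since a small step from $p_y$ toward its preimage would be feasible. Thus the boundary of $C_W$ contains infinitely many points of the graph of $f$. Call such a pair $(W,f)$ *matched*.

By quantifier elimination [3, Chapter 14], an existential formula with $k$ bound variables and polynomials of degree at most 2 is equivalent to a quantifier-free formula with polynomials of degree $2^{O(k)}$. Apply this to $C_W$ with $k=3m$. The boundary of $C_W$ lies in the union of the zero sets of finitely many nonzero polynomials of degree $2^{O(m)}$. If $(W,f)$ is matched, one of them vanishes at infinitely many points of the graph, so it is divisible by $v-f(x)$. This gives $d\le2^{O(m)}$. It also shows that each $W$ is matched with only finitely many $f$.

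The $k$-dimensional affine subspaces of $\mathbb R^{3m+2}$ form a semialgebraic family of dimension $(k+1)(3m+2-k)\le\frac94(m+1)^2$. Being matched is a semialgebraic condition, because a semialgebraic subset of $\mathbb R$ is infinite exactly when it contains an interval. Hence the matched polynomials of degree at most $d$ form a semialgebraic set of dimension at most $\frac94(m+1)^2$. Let $\mathcal E_d$ be the union of these sets over all $m$ with $\frac94(m+1)^2<d+1$. $\square$

For even $d$, the polynomials that are convex on $\mathbb R$ have nonempty interior in $\mathbb R^{d+1}$. Also, $T_{2s}$ is convex by Theorem 1. Theorems 2 and 3 therefore give the following.

**Corollary 2.** *For even $d$, the minimum number of cones in a representation of a convex polynomial of degree $d$ on $\mathbb R$ is $\Theta(\sqrt d)$, both in the worst case and for almost every such polynomial. For $T_{2s}$, it is $\Omega(\log s)$ and $O(\sqrt s)$.*

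## 6 Conclusion

The representation of Ben-Tal and Nemirovski is valid for every even-order Taylor polynomial of the exponential function, so the restriction $s\le33$ in [12] is unnecessary. Modeling its powers separately takes at least $s$ cones. In contrast, every convex univariate polynomial of degree $d$ has a polynomial-size representation with $O(\sqrt d)$ cones, and this order is optimal in the worst case.

We have not determined the exact order for $T_{2s}$, which may lie in the exceptional set of Theorem 3. We have also not optimized the number of linear constraints or studied the numerical behavior of the representations.
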